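\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\Tr}{\top}
\newcommand{\X}{\bm{X}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\E}{\bm{E}}
\newcommand{\Q}{\bm{Q}}
\newcommand{\Fro}[1]{\lVert #1 \rVert_F}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{One Coordinate at a Time:\\
A Scalar Proof of the Procrustes Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Two sets of vectors with nearly the same dot products are nearly related by an orthogonal transformation.
Maystre et al.\ (2025) give a sharp form of this statement: in dimension $D$, Gram matrices at Frobenius distance $\varepsilon$ lead to an alignment error of at most $(2D)^{1/4}\sqrt{\varepsilon}$.
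The earlier proofs we know of rest either on an inequality for matrix square roots or on completing a square of non-commuting matrices.
We give a proof that needs neither.
After one singular value decomposition, errors in different coordinates cannot cancel, and the bound follows from a one-line inequality between three real numbers.
The same argument identifies all cases of equality and recovers the bound of Tu et al.\ (2016).
\end{abstract}

\section{Introduction}
\label{sec:intro}

Dot products determine a set of vectors up to rotations and reflections.
For this reason, two embedding models can agree on the similarity of every pair of objects and still assign unrelated coordinates to each object.
The usual remedy is to map one set of embeddings onto the other with the best-fitting orthogonal matrix.

\citet{maystre2025when} justify this remedy when the dot products agree only approximately.
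Their main theorem bounds the alignment error in terms of the dimension and of the distance between the two Gram matrices, with the best possible constant and with no assumption on rank, conditioning or centering.
In dimension one, where the alignment is just a choice of sign, the theorem is an easy exercise.
This suggests a question: Can the general case be reduced to that exercise?

In Section~\ref{sec:theory}, we show that it can, with no loss in the constant.
The idea is to rotate \emph{both} sets of vectors, so that their cross-product matrix becomes diagonal.
The squared distance between the Gram matrices then splits into $D$ one-dimensional terms and a sum of squares that can be discarded.

\paragraph{Contributions.}
We give a complete proof of Theorem~1 of \citet{maystre2025when} in three displayed formulas.
From linear algebra, it takes only the existence of the singular value decomposition (SVD) and the rule $\tr(\bm{AB}) = \tr(\bm{BA})$.
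Each of its inequalities is an elementary fact about real numbers.
The theorem and its one-dimensional case are known, and our contribution is the reduction of the former to the latter.

\subsection{Preliminaries and notation}

The columns of $\X, \Y \in \mathbf{R}^{D \times N}$ are two embeddings of the same $N$ objects, so that each row holds one coordinate of all the objects.
We call $\X^\Tr \X$ and $\Y^\Tr \Y$ the Gram matrices, and $\Y \X^\Tr$ the cross-product matrix.
The squared Frobenius norm $\Fro{\bm{A}}^2 = \tr(\bm{A}\bm{A}^\Tr)$ is the sum of the squared entries of $\bm{A}$.
Writing $\mathcal{O}_D$ for the group of orthogonal $D \times D$ matrices, the Procrustes distance between $\X$ and $\Y$ is $\min_{\Q \in \mathcal{O}_D} \Fro{\Q\X - \Y}$.

An SVD of the cross-product matrix is a factorization $\Y \X^\Tr = \bm{U} \bm{\Sigma} \bm{V}^\Tr$, where $\bm{U}, \bm{V} \in \mathcal{O}_D$ and $\bm{\Sigma}$ is diagonal with nonnegative entries.
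\citet{schoenemann1966generalized} shows that $\Q^\star \doteq \bm{U}\bm{V}^\Tr$ attains the Procrustes distance.
We bound the error of $\Q^\star$ directly and never use its optimality.

\section{Related work}
\label{sec:relwork}

\paragraph{Proofs through matrix square roots.}
\citet{maystre2025when} compare the positive semidefinite square roots of the Gram matrices, using the inequality of \citet{powers1970free} in the Schatten-norm form due to \citet{kittaneh1986inequalities}.
These square roots are $N \times N$ matrices, and a lemma on the rank of an optimal residual brings the alignment back to dimension $D$.
Earlier, in a study of centered representations, \citet[Appendix~A.1.2]{harvey2024what} combined the Powers--St{\o}rmer inequality with the equivalence of the Procrustes and Bures distances.
They bound the squared Procrustes distance by the nuclear norm of $\X^\Tr\X - \Y^\Tr\Y$.
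This matrix has rank at most $2D$, so their argument also leads to the theorem.

\paragraph{Proofs through trace expansions.}
A shorter route is implicit in work on low-rank matrix recovery.
\citet[Lemmas~6 and~40]{ge2017no} prove that the optimal residual $\E = \Q^\star\X - \Y$ satisfies $\Fro{\E^\Tr\E}^2 \le 2 \Fro{\X^\Tr\X - \Y^\Tr\Y}^2$.
The theorem follows, with its sharp constant, from one application of the Cauchy--Schwarz inequality.
This is the simplest earlier proof that we know of, and the closest to ours.
\citet[Lemma~5.4]{tu2016low} prove a companion bound that depends on the smallest singular value of $\X$; see also \citet[Lemma~41]{ge2017no}.

\paragraph{The one-dimensional case.}
For $D = 1$, the theorem is a standard tool in phase retrieval.
The scalar calculation~\eqref{eq:scalar} below is the one used there, for example by \citet[proof of Lemma~A.4]{duchi2017solving} and \citet[proof of Lemma~4.6]{aravkin2019global}.
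The identity~\eqref{eq:expand} is standard as well, and is familiar from the study of representational similarity \citep{kornblith2019similarity}.

\section{Upper bound on the Procrustes distance}
\label{sec:theory}

We now state the theorem and prove it in full.

\begin{theorem}[\citealp{maystre2025when}]
\label{thm:main}
If $\X, \Y \in \mathbf{R}^{D \times N}$ satisfy $\Fro{\X^\Tr \X - \Y^\Tr \Y} \le \varepsilon$, then
\begin{align*}
\min_{\Q \in \mathcal{O}_D} \Fro{\Q\X - \Y} \le (2D)^{1/4} \sqrt{\varepsilon}.
\end{align*}
\end{theorem}

\begin{proof}
Take an SVD $\Y\X^\Tr = \bm{U}\bm{\Sigma}\bm{V}^\Tr$, and replace $\X$ by $\bm{V}^\Tr\X$ and $\Y$ by $\bm{U}^\Tr\Y$.
The Gram matrices and the Procrustes distance do not change, and now $\Y\X^\Tr = \bm{\Sigma}$ is diagonal and nonnegative.

Let $a_k, b_k, c_k$ be the $k$th diagonal entries of $\X\X^\Tr$, $\Y\Y^\Tr$, $\Y\X^\Tr$.
Expanding $\Fro{\X^\Tr\X - \Y^\Tr\Y}^2$ with the rule $\tr(\bm{A}^\Tr\bm{A}\bm{B}^\Tr\bm{B}) = \Fro{\bm{B}\bm{A}^\Tr}^2$, we get
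\begin{align}
\label{eq:expand}
\Fro{\X^\Tr\X - \Y^\Tr\Y}^2
    = \Fro{\X\X^\Tr}^2 + \Fro{\Y\Y^\Tr}^2 - 2\Fro{\Y\X^\Tr}^2
    \ge \sum_{k=1}^D (a_k^2 + b_k^2 - 2c_k^2),
\end{align}
where we dropped the off-diagonal entries of $\X\X^\Tr$ and $\Y\Y^\Tr$; those of $\Y\X^\Tr$ are zero.
The $k$th row of $\X - \Y$ has squared norm $e_k \doteq a_k + b_k - 2c_k$.
Since $e_k \ge 0$ and $c_k \ge 0$,
\begin{align}
\label{eq:scalar}
e_k^2 \le e_k (e_k + 4c_k) = (a_k + b_k)^2 - 4c_k^2 \le 2(a_k^2 + b_k^2 - 2c_k^2).
\end{align}
By the Cauchy--Schwarz inequality, followed by \eqref{eq:scalar} and \eqref{eq:expand},
\begin{align}
\label{eq:sum}
\Fro{\X - \Y}^4 = \Big( \sum_{k=1}^D e_k \Big)^2 \le D \sum_{k=1}^D e_k^2 \le 2D\varepsilon^2.
\end{align}
Taking fourth roots completes the proof.
\end{proof}

In terms of the original matrices, the quantity we have bounded is $\Fro{\bm{V}^\Tr\X - \bm{U}^\Tr\Y} = \Fro{\Q^\star\X - \Y}$.
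The bound therefore holds for $\Q^\star$, whichever SVD is chosen.

To see why the reduction works, let $\bm{p}_k, \bm{q}_k \in \mathbf{R}^N$ be the $k$th rows of $\X$ and $\Y$, written as columns.
The difference of the Gram matrices is the sum of the matrices $\bm{G}_k \doteq \bm{p}_k\bm{p}_k^\Tr - \bm{q}_k\bm{q}_k^\Tr$, one for each coordinate.
In arbitrary bases, these can be large and still cancel.
Once $\Y\X^\Tr$ is diagonal, however, we have for $k \ne \ell$ that
\begin{align*}
\tr(\bm{G}_k \bm{G}_\ell) = (\bm{p}_k^\Tr\bm{p}_\ell)^2 + (\bm{q}_k^\Tr\bm{q}_\ell)^2 \ge 0.
\end{align*}
Hence $\Fro{\sum_k \bm{G}_k}^2 \ge \sum_k \Fro{\bm{G}_k}^2$, which is~\eqref{eq:expand}.
Inequality~\eqref{eq:scalar} is the case $D = 1$ of the theorem, applied to coordinate $k$.

In Appendix~\ref{app:tightness}, we read off from the proof all the pairs that attain the bound.
Other one-dimensional inequalities can also take the place of~\eqref{eq:scalar}, as the next corollary illustrates.

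\begin{corollary}[\citealp{tu2016low}, Lemma~5.4]
\label{thm:tu}
In the setting of Theorem~\ref{thm:main}, suppose that the smallest eigenvalue $\lambda$ of $\X\X^\Tr$ is positive, and let $\kappa \doteq 2(\sqrt{2} - 1)$.
Then,
\begin{align*}
\min_{\Q \in \mathcal{O}_D} \Fro{\Q\X - \Y}^2 \le \frac{\varepsilon^2}{\kappa\lambda}.
\end{align*}
\end{corollary}

\begin{proof}
We keep the notation of the previous proof.
The change of bases preserves $\lambda$, so $a_k \ge \lambda$.
Substituting $b_k = e_k + 2c_k - a_k$ gives
\begin{align*}
a_k^2 + b_k^2 - 2c_k^2
    = \big(\sqrt{2}(a_k - c_k) - e_k\big)^2 + (2 - \kappa) c_k e_k + \kappa a_k e_k
    \ge \kappa\lambda e_k,
\end{align*}
a scalar form of the completed square in the known proofs.
Now sum over $k$ and apply~\eqref{eq:expand}.
\end{proof}

\paragraph{Comparison to prior work.}
Unlike the proofs of \citet{maystre2025when} and \citet{harvey2024what}, ours involves no matrix square roots, no Powers--St{\o}rmer inequality, no matrix norm other than the Frobenius norm, and no passage between alignments in dimensions $N$ and $D$.

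The proof based on \citet{ge2017no}, which we write out in Appendix~\ref{app:earlier}, starts from the same SVD as ours and also ends with the Cauchy--Schwarz inequality.
In between, it rewrites the difference of the Gram matrices in terms of the residual, expands the square of a three-term matrix expression, and regroups the non-commuting products into a completed square.
It then needs two positivity facts, one for the square of a symmetric matrix and one for the product of two positive semidefinite matrices.
We replace all of this by deleting off-diagonal entries in~\eqref{eq:expand} and by the difference of two squares in~\eqref{eq:scalar}.
The deletion is not valid under their normalization, in which $\Y\X^\Tr$ is only positive semidefinite (see Appendix~\ref{app:earlier}).
In return for the extra work, the earlier proofs yield intermediate estimates in the nuclear or Schatten $4$-norm, which ours bypasses.

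\section{Conclusion \& future work}

In the bases given by the singular vectors of the cross-product matrix, the sharp Procrustes bound follows from its one-dimensional case.
The constant $2D$ is then easy to account for: the factor $2$ comes from $(a + b)^2 \le 2(a^2 + b^2)$, and the factor $D$ from summing over coordinates.
Since the reduction treats each coordinate separately, a natural next step is to use~\eqref{eq:scalar} where $a_k$ is small and the estimate of Corollary~\ref{thm:tu} where it is large, aiming for bounds adapted to the spectrum of a given embedding.

\appendix
\section{Additional theory}

The proof of Theorem~\ref{thm:main} does not depend on this appendix.
Section~\ref{app:earlier} records the closest earlier argument for comparison, and Section~\ref{app:tightness} determines when the bound is attained.

\subsection{The closest earlier proof}
\label{app:earlier}

In our notation, the argument of \citet[Lemma~40]{ge2017no} runs as follows.
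Replace $\X$ by $\Q^\star\X$, so that $\X\Y^\Tr = \bm{U}\bm{\Sigma}\bm{U}^\Tr$ is symmetric positive semidefinite, and let $\E \doteq \X - \Y$.
Then,
\begin{align*}
\Fro{\X^\Tr\X - \Y^\Tr\Y}^2
    &= \Fro{\X^\Tr\E + \E^\Tr\X - \E^\Tr\E}^2 \\
    &= \tr\big[ 2\X\X^\Tr\E\E^\Tr + (\E\E^\Tr)^2 + 2(\X\E^\Tr)^2 - 4\X\E^\Tr\E\E^\Tr \big] \\
    &= \tr\big[ 2\X\Y^\Tr\E\E^\Tr + \tfrac{1}{2}(\E\E^\Tr - 2\X\E^\Tr)^2 + \tfrac{1}{2}(\E\E^\Tr)^2 \big].
\end{align*}
In the last line, the first term is a product of two positive semidefinite matrices, and so has nonnegative trace.
The second has nonnegative trace because $\X\E^\Tr = \X\X^\Tr - \X\Y^\Tr$ is symmetric.
This leaves $\Fro{\E\E^\Tr}^2 \le 2\varepsilon^2$.
Theorem~\ref{thm:main} then follows from $\Fro{\E}^4 = (\tr \E\E^\Tr)^2 \le D \Fro{\E\E^\Tr}^2$.

Under this normalization, the coordinates cannot be treated separately.
For example, let
\begin{align*}
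\X &= \frac{1}{\sqrt{2}} \begin{bmatrix} 1 & 1 & 0 \\ 1 & -1 & 0 \end{bmatrix},
&\Y &= \frac{1}{\sqrt{2}} \begin{bmatrix} 1 & 0 & 1 \\ 1 & 0 & -1 \end{bmatrix}.
\end{align*}
Here $\X\X^\Tr = \Y\Y^\Tr = \bm{I}_2$, and $\Y\X^\Tr$ is the positive semidefinite matrix with all entries equal to $1/2$.
The left-hand side of~\eqref{eq:expand} equals $2$, whereas the sum on the right equals $3$.

\subsection{Tightness of upper bound}
\label{app:tightness}

\citet{maystre2025when} exhibit a pair that attains the bound for each $D$.
Our proof identifies all such pairs.

\begin{corollary}
\label{thm:equality}
Suppose that $\varepsilon = \Fro{\X^\Tr\X - \Y^\Tr\Y} > 0$.
Equality holds in Theorem~\ref{thm:main} if and only if
\begin{align*}
\Y\X^\Tr = \bm{0} \quad \text{and} \quad \X\X^\Tr = \Y\Y^\Tr = t\bm{I}_D \quad \text{for some } t > 0.
\end{align*}
Such pairs exist if and only if $N \ge 2D$.
\end{corollary}

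\begin{proof}
The conditions are unaffected by the change of bases in the proof of Theorem~\ref{thm:main}, so we may assume that $\Y\X^\Tr$ is diagonal and nonnegative.
If the bound is attained, then every inequality in \eqref{eq:expand}--\eqref{eq:sum} is an equality.
By~\eqref{eq:sum}, the $e_k$ share a common positive value, which we call $2t$.
The first inequality in~\eqref{eq:scalar} then forces $c_k = 0$, and the second forces $a_k = b_k = t$.
By~\eqref{eq:expand}, the off-diagonal entries of $\X\X^\Tr$ and $\Y\Y^\Tr$ vanish.

Conversely, under the stated conditions, $\Fro{\Q\X - \Y}^2 = 2Dt$ for every $\Q \in \mathcal{O}_D$, and the identity in~\eqref{eq:expand} gives $\varepsilon^2 = 2Dt^2$.
Thus $\Fro{\Q\X - \Y}^4 = 2D\varepsilon^2$.
Finally, the conditions say that the $2D$ rows of $\X$ and $\Y$ are pairwise orthogonal and of equal nonzero length, which is possible in $\mathbf{R}^N$ exactly when $N \ge 2D$.
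\end{proof}

\end{document}
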